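# BIAS REMOVAL THAT NEVER HURTS: DOMINATING WAVELET SHRINKAGE AND THE LASSO AT EVERY SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet Shrinkage subtracts a fixed amount from large coefficients and discards small ones. It is therefore biased on the *strong signal* and blind to the *weak signal*. Many repairs exist, but their advantage has been proved only for restricted signals or up to error terms. We show that both defects can be repaired while lowering the risk at **every** signal. First, for each threshold $\lambda$ we give a closed-form rule that selects the same coefficients as soft thresholding, has strictly smaller risk everywhere, and leaves all coefficients above a level $L$ untouched. For large $\lambda$ we have $L^2=\lambda^2+8\log\lambda+O(1)$, which is optimal. Second, for every dictionary, every norm penalty and every tuning parameter, the risk of penalized least squares can be lowered by one fixed amount at all signals. This gap is polynomial in $\alpha(1-\alpha)/n$, where $\alpha$ is the probability of a nonzero fit on pure noise. Third, we use the gap to turn *any* estimator into one that strictly dominates the Lasso. At the usual tuning, the cost is a factor $1+o(1)$ in risk and noise level, plus a polylogarithmic term. In particular, one estimator beats universal thresholding at every signal and attains the exact asymptotic minimax risk over Besov balls.

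## 1 Introduction

Wavelet Shrinkage (Donoho & Johnstone, 1994) and its non-orthogonal counterpart, the Lasso, remove noise by soft thresholding. With the universal threshold $\sqrt{2\log n}$, each large coefficient pays a squared bias of about $2\log n$, and the small coefficients are lost altogether.

The Splitted Wavelet Differential Inclusion (SWDI) of Anonymous addresses both defects. It copies the large coefficients and shrinks the remaining ones linearly. Its comparison with Wavelet Shrinkage assumes an orthogonal transform and a wide separation between strong and weak coefficients. A user cannot verify that separation, and without it the comparison fails (Prop. 3.1).

This raises a basic question: *must the removal of shrinkage bias be paid for at some other signal?* There are reasons to expect so. Soft thresholding has almost no risk at the origin, and estimators with this property are tightly constrained elsewhere (Bickel, 1983). Moreover, a pointwise comparison of unbiased risk estimates, the usual route to domination, cannot produce an improvement here (Remark 3.2).

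We show that no such payment is needed. Our domination results are exact finite-sample inequalities, with no assumption on the signal. Our contributions are as follows:

- **Strong signal.** For every threshold we construct an explicit rule that dominates soft thresholding, has the same support, and does not shrink large coefficients. It stops shrinking at the earliest possible level, up to second order (Thm. 4.1).
- **Non-orthogonal decompositions.** We prove a quantitative risk gap, uniform over all signals, for the Lasso with any design, for any other norm penalty, and for translation-invariant Wavelet Shrinkage (Thm. 4.3).
- **Whole signal.** We show that any estimator, including SWDI, can be modified to dominate the Lasso while nearly keeping its own risk (Thm. 4.5).

## 2 Related Work

**Bias removal and weak coefficients.** Firm shrinkage (Gao & Bruce, 1997), SCAD (Fan & Li, 2001), refitting (Belloni & Chernozhukov, 2013) and inverse scale space flows (Osher et al., 2016) reduce the bias on large coefficients. Lava (Chernozhukov et al., 2017) and SWDI also fit a dense weak component. Empirical Bayes methods match the best threshold up to an additive regret (Zhang, 2005). Liu (2026) improves the prediction error of the Lasso by a ridge correction, on events where the noise is suitably small. Wu et al. (2025) compare gradient descent with ridge regression at every instance, up to a constant factor.

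**Exact domination.** Admissible estimators of a normal mean are generalized Bayes and hence analytic (Brown, 1971). It is therefore known that soft thresholding and the Lasso are inadmissible. This argument gives no improved estimator, no size of improvement, and no information about bias. Shao & Strawderman (1994) dominated the positive-part James–Stein estimator by a small oscillating perturbation at its kink, and we borrow this idea. Zhou & Hwang (2005) constructed thresholding estimators that dominate the raw data.

**Choosing between estimators.** Trippe et al. (2024) switch from a default estimator to an alternative when a confidence bound on the loss difference is positive. Splitting one Gaussian observation into two independent ones is a standard device in aggregation (Nemirovski, 2000). Our switch combines these ideas.

**Limitations of earlier results and our specifications.** A confidence bound sometimes fails, so switching alone does not give domination. The uniform gap of Thm. 4.3 pays for these failures. To our knowledge, no estimator was previously known to dominate soft thresholding while removing its bias, and no quantitative uniform gap was known for the Lasso.

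## 3 Preliminary

**Problem Setup.** We observe $y=\theta+z$ with $z\sim\mathcal N(0,I_n)$ and arbitrary $\theta\in\mathbb R^n$. The noise level is known and scaled to one. For an orthogonal wavelet transform, $y$ is the vector of empirical coefficients. The risk of an estimator is
$$R(\theta,\delta)=\mathbb E_\theta\|\delta(y)-\theta\|^2 .$$
We say that $\delta'$ *dominates* $\delta$ if $R(\theta,\delta')<R(\theta,\delta)$ for all $\theta$.

We write $\phi,\Phi$ for the standard normal density and distribution function, $\gamma$ for the law of $z$, and $\mathbb B$ for the Euclidean unit ball. The letter $C$ denotes absolute constants.

**Shrinkage Estimators.** Let $P:\mathbb R^n\to[0,\infty]$ be even, convex and lower semicontinuous, with $P(0)=0$. Let $\delta(y)$ be the minimizer, and $H(y)$ the minimum, of $\frac12\|y-x\|^2+P(x)$ over $x$. Put
$$K=\{y:\delta(y)=0\},\qquad \alpha=1-\gamma(K),$$
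and let $\|\cdot\|_K$ be the gauge of $K$. We call $\delta$ a *shrinkage estimator* if $0<\alpha<1$ and, for some $\kappa\in(0,1]$,
$$\langle\delta(y),y\rangle\ge\kappa(\|y\|_K-1)\qquad\text{for all }y. \tag{1}$$
Write $\eta(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$. Appx. B verifies the following examples.

1. *Norm penalties.* Let $\delta=X\hat\beta$, where $\hat\beta$ minimizes $\frac12\|y-X\beta\|^2+\lambda\Omega(\beta)$. Here $X\in\mathbb R^{n\times p}$ is any nonzero matrix, $\Omega$ is any norm and $\lambda>0$. Then $\kappa=(1-\alpha)^2$ works. This covers the Lasso, the group Lasso, SLOPE and the nuclear norm. Wavelet Shrinkage is the Lasso with $X=I$.
2. *Translation-invariant shrinkage* (Coifman & Donoho, 1995). Let $\delta(y)=\frac1m\sum_{j=1}^mW_j^\top\eta(W_jy,\lambda)$ with orthogonal $W_j$. Then $\kappa=\min(1,\lambda^2/m)$ works.

Unpenalized directions, such as coarse wavelet levels, are handled by working in their orthogonal complement.

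In the orthogonal case, SWDI returns $y_i$ if $|y_i|\ge\tau$ and $y_i/(1+\rho)$ otherwise. The choice $\rho=\infty$ is hard thresholding. This family does not answer our question.

**Proposition 3.1.** *Let $n=1$ and let $\lambda$ be sufficiently large. For all $\tau,\rho\in[0,\infty]$, SWDI has strictly larger risk than $\eta(\cdot,\lambda)$ at $\theta=0$ or at $\theta=0.4\lambda$.*

*Remark 3.2.* For smooth compactly supported $g\neq0$, the unbiased risk estimates of $\delta+g$ and $\delta$ differ by $\|g\|^2+2\,\mathrm{div}\,g-2\langle g,\nabla H\rangle$. The integral of this difference against $e^{-H}$ is $\int\|g\|^2e^{-H}>0$. So it cannot be nonpositive everywhere (cf. Brown, 1988), and an improvement must exploit the averaging over the noise.

## 4 Dominating Shrinkage Estimators

We first remove the bias on the strong signal in the orthogonal case (Sec. 4.1). We then treat general decompositions (Sec. 4.2) and the whole signal (Sec. 4.3).

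### 4.1 A Closed-Form Rule for the Strong Signal

Fix $\lambda>0$ and set
$$\ell=\tfrac16\min(\lambda,1/\lambda),\qquad \lambda_1=\lambda+3\ell,\qquad L=\lambda_1+\frac1\lambda\log\frac{640\lambda}{\ell^3}.$$
Let $h$ take the values $26,-23,7$ on $(0,1],(1,2],(2,3]$ respectively. Define $\eta^*(y)=\eta(y,\lambda)+g(y)$, where $g$ is odd and
$$g(y)=\begin{cases}0,&0\le y\le\lambda,\\[2pt] \dfrac{\ell}{640}\,h\Big(\dfrac{y-\lambda}{\ell}\Big)\dfrac{\phi(\lambda)}{\phi(y)},&\lambda<y\le\lambda_1,\\[8pt] \dfrac{2\lambda}{1+e^{\lambda(L-y)}},&\lambda_1<y<L,\\[8pt] \lambda,&y\ge L.\end{cases}\tag{2}$$

**Theorem 4.1.** *For every $\lambda>0$ the following hold.*

1. ***Same selection, no shrinkage of strong coefficients.*** *$\eta^*(y)$ has the same sign and the same zeros as $\eta(y,\lambda)$. Moreover $|\eta^*(y)|\le|y|$, and $\eta^*(y)=y$ for $|y|\ge L$.*
2. ***Domination.*** *Applied coordinatewise, for all $n$ and all $\theta\in\mathbb R^n$,*
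$$R(\theta,\eta^*)\le R(\theta,\eta(\cdot,\lambda))-\lambda^2\,\mathbb E_\theta\#\{i:|y_i|\ge L\}.\tag{3}$$
3. ***Optimality of $L$.*** *For $\lambda\ge1$ we have $L\le\lambda+(4\log\lambda+13)/\lambda$, so $L^2\le\lambda^2+8\log\lambda+C$. Any scalar rule that dominates $\eta(\cdot,\lambda)$ and equals $y$ for $|y|\ge L'$ has $L'^2\ge\lambda^2+8\log\lambda-2\log2$.*

*Remark 4.2.* Inequality (3) refunds the full squared bias of every coefficient observed above $L$. The logistic piece of (2) removes the bias at the cost of one boundary term, and the three steps pay for that term. In the experiment of Anonymous, $n=1024$ and the strong coefficients equal $2.6\lambda$ with $\lambda=\sqrt{2\log n}$. There (3) lowers the risk per strong coefficient from about $14.9$ to at most $2.6$.

### 4.2 A Uniform Gap for Non-Orthogonal Decompositions

A general dictionary offers no coordinates to treat one at a time. We instead use three vector fields, one each for null, weak and strong signals.

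**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $\delta$ be a shrinkage estimator and let*
$$M\ge\frac{C_0\,n}{\kappa\,\alpha(1-\alpha)},\qquad \Gamma=M^{-139}.$$
*Then there is an estimator $\tilde\delta$ such that*
$$\|\tilde\delta(y)-\delta(y)\|\le\frac1n\ \text{ for all }y,\qquad R(\theta,\tilde\delta)\le R(\theta,\delta)-\Gamma\ \text{ for all }\theta\in\mathbb R^n. \tag{4}$$
*Suppose also that $K=\{y:\|X^\top y\|_\infty\le\lambda\}$, where $X$ has $p$ columns of norm at most one, and that $\lambda\ge\sqrt{2\log 2p}+2$. Then $\tilde\delta$ has a closed form in terms of $y$, $\|y\|_K$ and $\delta(y)$.*

*Remark 4.4.* No restricted eigenvalue or irrepresentable condition is involved. The exponent is not optimized, because only $\log(1/\Gamma)$ matters below. For the Lasso with unit columns and $\sqrt{2\log2p}\le\lambda\le A\sqrt{\log 2p}$, we have $2\Phi(-\lambda)\le\alpha\le1/2$. Hence we can take $\log(1/\Gamma)\le C_A\log(2np)$.

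### 4.3 Certified Switching for the Whole Signal

We now turn the small gap into a large improvement. Let $T$ be any estimator, and let $\tilde\delta$ satisfy (4) with some $\Gamma\in(0,1]$. Fix $0<\epsilon\le1/12$ and put $N=\lceil\log_2n\rceil$.

Draw a standard Brownian motion $b$ in $\mathbb R^n$, independent of $y$. For $0\le k\le N$ set
$$a_k=\epsilon2^{-k},\qquad y_k=y+b(a_k^2),\qquad w_k=y-b(a_k^2)/a_k^2,\qquad s_k=\sqrt2/a_k .$$
Here $y_k$ is a vector, a noisier copy of $y$. Also set $w_{N+1}=y$ and $s_{N+1}=\sqrt{2n}/\epsilon$. Decompose $v=\tilde\delta(y)-T(y_0)$ as $\sum_{k=0}^{N+1}v_k$, where
$$v_0=\delta(y_0)-T(y_0),\qquad v_k=\delta(y_k)-\delta(y_{k-1})\ \ (1\le k\le N),\qquad v_{N+1}=\tilde\delta(y)-\delta(y_N).$$
Let $V=\sum_{k=1}^{N+1}s_k\|v_k\|$ and $c^2=4\log\big(64n^2/(\epsilon^3\Gamma)\big)$. The estimated advantage of $T$ and its safety margin are
$$\hat\Delta=\|v\|^2+2\sum_{k=0}^{N+1}\langle v_k,T(y_0)-w_k\rangle,\qquad \Xi=\epsilon\|v\|^2+\frac{4c^2}{\epsilon^3}+4cV.$$
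The *certified switch* is
$$\delta^T=\begin{cases}T(y_0),&\hat\Delta>\Xi,\\ \tilde\delta(y),&\text{otherwise.}\end{cases}\tag{5}$$
It evaluates $T$ once, $\tilde\delta$ once, and $\delta$ at $N+1$ points. Averaging over $b$ gives a non-randomized estimator with no larger risk.

Let $R_\epsilon(\theta,T)$ be the risk of $T$ at noise variance $1+\epsilon^2$. Let $\mathrm{df}_a=\mathbb E(\mathrm{div}\,\delta)(\theta+\sqrt{1+a^2}\,z)$ and $\mathrm{df}=\sup_{0\le a\le\epsilon}\mathrm{df}_a$.

**Theorem 4.5.** *For every shrinkage estimator $\delta$, every estimator $T$ and every $\theta\in\mathbb R^n$, the following hold.*

1. ***Domination.*** *$R(\theta,\delta^T)\le R(\theta,\delta)-\Gamma/2$.*
2. ***Oracle inequality.***
$$R(\theta,\delta^T)\le(1+20\epsilon)R_\epsilon(\theta,T)+Cc^2\log^2(2n)\Big[\frac1{\epsilon^3}+\frac{\mathrm{df}}{\epsilon\,(1+R(\theta,\delta))}\Big].$$
3. ***The Lasso.*** *If $\delta$ is the Lasso with any nonzero $X\in\mathbb R^{n\times p}$ and any $\lambda>0$, and $\epsilon\le\epsilon_p:=1/\big(12\sqrt{\log(4p+4)}\big)$, then*
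$$R(\theta,\delta^T)\le(1+20\epsilon)R_\epsilon(\theta,T)+C\epsilon^{-3}\log^2(2n)\log\frac{2n}{\epsilon\Gamma}.\tag{6}$$

The gap must vanish with $\alpha$, and an additive term of order $\log(1/\alpha)$ cannot be avoided.

**Proposition 4.6.** *If $\alpha\le1/2$, then $R(0,\delta)\le2\alpha$, so no uniform gap exceeds $2\alpha$. Moreover, if $\|\theta_1\|^2=\log(1/\alpha)$, every estimator that dominates $\delta$ has risk at least $(\sqrt{\log(1/\alpha)}-\sqrt2)_+^2$ at $\theta_1$, although $T\equiv\theta_1$ has risk zero there.*

## 5 Application to Wavelet Denoising and Sparse Regression

**Wavelet denoising.** Suppose the wavelet coefficients of a function are observed with independent $\mathcal N(0,1/n)$ errors, where $n=2^J\ge2$. Universal Wavelet Shrinkage soft-thresholds the first $n$ coefficients at $\sqrt{2\log n/n}$ and sets the others to zero. It misses the minimax rate over Besov balls by a logarithmic factor.

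**Corollary 5.1.** *There is an explicit estimator that dominates universal Wavelet Shrinkage for every $n$, and whose maximal risk is $(1+o(1))$ times the minimax risk over every Besov sequence ball $B^s_{r,r'}(Q)$ with $s>1/r$, $0<r,r'\le\infty$ and $Q>0$.*

**Sparse regression.** Without conditions on the design, the Lasso can be polynomially worse than the best sparse estimator (Zhang et al., 2017).

**Corollary 5.2.** *Let $X$ be any matrix with unit columns, and let $\sqrt{2\log2p}\le\lambda\le A\sqrt{\log2p}$. There is an estimator that dominates the Lasso and whose risk at every $\theta$ is at most*
$$(1+20\epsilon_p)\min_\beta\big\{\|X\beta-\theta\|^2+C\|\beta\|_0\log2p\big\}+C_A\log^5(2np).$$

One may also take $T$ to be SWDI or any other computable denoiser. The switch (5) is then explicit for orthogonal transforms, and for general dictionaries in the closed-form case of Thm. 4.3.

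## 6 Conclusion

The bias of Wavelet Shrinkage can be removed, and the weak signal recovered, with a strict gain at every signal. For the Lasso with any dictionary, any competing method can be modified to have this guarantee.

**Limitations and Future Work.** We assume Gaussian noise of known variance and a deterministic $\lambda$. The improved estimator depends on $\lambda$. This is unavoidable, since an estimator dominating all thresholds would have zero risk at the origin and so vanish almost everywhere. Outside its closed-form case, Thm. 4.3 obtains one vector field non-constructively. The estimator in Cor. 5.2 uses exponential weighting over all supports and is not efficient. Our constants are conservative, and we report no experiments.

## REFERENCES

Anonymous. Splitted wavelet differential inclusion. Manuscript under double-blind review.

S. Artstein-Avidan, B. Klartag, and V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51, 2004.

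K. Ball. *Isometric problems in $\ell_p$ and sections of convex sets*. PhD thesis, Cambridge, 1986.

A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19, 2013.

P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42, 1971.

L. D. Brown. The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, 1988.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 1996.

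V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, 1995.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96, 2001.

H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica*, 7, 1997.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 1995.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52, 2006.

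G. Liu. Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100, 2026.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

A. Nemirovski. Topics in non-parametric statistics. *École d'Été de Probabilités de Saint-Flour XXVIII*, 2000.

S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 41, 2016.

P. Y.-S. Shao and W. E. Strawderman. Improving on the James–Stein positive-part estimator. *Ann. Statist.*, 22, 1994.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 40, 2012.

B. L. Trippe, S. K. Deshpande, and T. Broderick. Confidently comparing estimates with the c-value. *J. Amer. Statist. Assoc.*, 119, 2024.

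J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

C.-H. Zhang. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, 33, 2005.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 11, 2017.

H. H. Zhou and J. T. G. Hwang. Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.*, 33, 2005.

# Appendix

## A Supporting Lemmas

We use the following known results. A star on $H$ or $P$ denotes the convex conjugate, and $h_K$ is the support function of $K$.

**Lemma A.1** (Moreau, 1965). *The map $\delta$ is odd and satisfies $\|\delta(x)-\delta(y)\|^2\le\langle\delta(x)-\delta(y),x-y\rangle$. The function $H$ is even, convex and $C^1$, with $\nabla H(y)=y-\delta(y)$ and $H^*=\frac12\|\cdot\|^2+P^*$. The set $K=\partial P(0)$ is closed, convex and symmetric, and $H=H^*=\frac12\|\cdot\|^2$ on $K$. An average of proximal maps is a proximal map.*

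**Lemma A.2** (Gaussian inequalities; Ledoux, 2001; Stein, 1981).

- *For closed $A$ and $u\ge0$, $\gamma(A+u\mathbb B)\ge\Phi(\Phi^{-1}(\gamma(A))+u)$.*
- *A 1-Lipschitz function of $z$ has variance at most one, and $\mathbb P(\|z\|>\sqrt n+u)\le e^{-u^2/2}$.*
- *For Lipschitz $f:\mathbb R^n\to\mathbb R^n$, $\mathbb E\langle f(z),z\rangle=\mathbb E\,\mathrm{div}f(z)$.*

**Lemma A.3** (Functional Santaló inequality; Ball, 1986; Artstein-Avidan et al., 2004). *If $H$ is even and convex with $0<\int e^{-H}<\infty$, then $\int e^{-H}\int e^{-H^*}\le(2\pi)^n$.*

**Lemma A.4** (Cheeger inequality; Kannan et al., 1995; Bobkov, 1999). *For a log-concave probability measure $\mu$ and an integrable, locally Lipschitz $u$,*
$$\inf_{a\in\mathbb R}\int|u-a|\,d\mu\le C\int\|y\|\,d\mu\cdot\int\|\nabla u\|\,d\mu.$$

**Lemma A.5** (Tibshirani & Taylor, 2012). *For the Lasso and almost every $y$, the fit $\delta(y)$ lies in a subspace spanned by columns of $X$ whose dimension is $\mathrm{div}\,\delta(y)$.*

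We also use an elementary bound. For $\zeta\sim\mathcal N(0,1)$ and $u>0$,
$$\mathbb E(|\zeta|-u)_+^2=2\int_0^\infty x^2\phi(u+x)\,dx\le\min\big\{e^{-u^2/2},\,4\phi(u)/u^3\big\}.\tag{7}$$

## B Proof of Section 3

**The inradius.** Let $r$ be the largest radius with $r\mathbb B\subset K$. By symmetry, $K$ lies in a slab of half-width $r$, so $1-\alpha\le r\sqrt{2/\pi}$. Also $\alpha\le\mathbb P(\|z\|>r)\le n/r^2$. Hence
$$1-\alpha\le r\le\sqrt{n/\alpha}.\tag{8}$$

**The examples.** In Example 1, $P=h_K$ with $K=\{y:\Omega^\circ(X^\top y)\le\lambda\}$, where $\Omega^\circ$ is the dual norm. This set is a closed neighborhood of $0$ and is not $\mathbb R^n$, so $0<\alpha<1$. The residual $y-\delta(y)$ is the projection of $y$ onto $K$. Therefore
$$\langle\delta,y\rangle=\|\delta\|^2+h_K(\delta)\ge r\|\delta\|\ge r^2(\|y\|_K-1),$$
and (8) gives (1).

In Example 2, $\delta$ is an odd proximal map by Lemma A.1, and
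$$\langle\delta(y),y\rangle=\frac1m\sum_{j,i}|(W_jy)_i|\,(|(W_jy)_i|-\lambda)_+.$$
Thus $K=\{y:\max_j\|W_jy\|_\infty\le\lambda\}$. Keeping only the largest term gives (1).

*Proof of Prop. 3.1.* Suppose SWDI is no worse at $0$. Then $\tau\ge\lambda$, since otherwise $\mathbb E[z^2;|z|\ge\tau]>\mathbb E(|z|-\lambda)_+^2$. Its output has magnitude at least $|y|/(1+\rho)$, so (7) gives $1/(1+\rho)\le e^{-\lambda^2/4}$.

Let $\theta=0.4\lambda$. If $|y|\ge\tau$, the loss of SWDI exceeds $\theta^2$. Otherwise it is at least $\theta^2-2\theta|y|/(1+\rho)$. So for large $\lambda$ its risk is at least $\theta^2-\lambda^2e^{-\lambda^2/4}$.

For soft thresholding, $\theta^2-R(\theta,\eta)=\mathbb E[\eta(2\theta-\eta)]$. The integrand is at least one on $\{\lambda+1\le y\le\lambda+2\}$, an event of probability $e^{-(0.18+o(1))\lambda^2}$. It is negative only when $|z|>1.4\lambda$, and that region contributes at most $e^{-(0.98-o(1))\lambda^2}$ in absolute value. Since $0.18<1/4$, soft thresholding has the smaller risk. □

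## C Proof of Section 4.1

*Proof of Thm. 4.1.* **Item 1.** On $(\lambda,\lambda_1]$ we have
$$\phi(\lambda)/\phi(y)\le e^{3\lambda\ell+9\ell^2/2}\le e^{5/8}<2,$$
so $|g|<\ell$ there. For $y>0$, the function $g$ is negative only where $y-\lambda>\ell$, and $g\le\lambda$ everywhere. Item 1 follows.

**Item 2.** It suffices to take $n=1$ and $\theta\ge0$. The risk difference is
$$R(\theta,\eta^*)-R(\theta,\eta)=\sum_\pm\int_\lambda^\infty\big[g^2+2g\,(y-\lambda\mp\theta)\big]\phi(y\mp\theta)\,dy=:I_1+I_2,$$
where $I_1$ is the integral over $(\lambda,\lambda_1]$ and $I_2$ the integral over $(\lambda_1,\infty)$. Put $\psi=\phi(\lambda_1-\theta)+\phi(\lambda_1+\theta)$.

*The logistic piece.* The function $g$ is continuous on $(\lambda_1,\infty)$. The expression $g^2-2\lambda g+2g'$ equals $0$ on $(\lambda_1,L)$ and $-\lambda^2$ on $(L,\infty)$. Integration by parts gives
$$I_2=2g(\lambda_1+)\,\psi-\lambda^2\mathbb P_\theta(|y|\ge L)\le\frac{\ell^3}{160}\psi-\lambda^2\mathbb P_\theta(|y|\ge L),\tag{9}$$
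because $g(\lambda_1+)\le2\lambda e^{-\lambda(L-\lambda_1)}=\ell^3/320$.

*The three steps.* Substitute $y=\lambda+\ell u$, and write $f(u)=\cosh(\theta y)$ and $S(u)=\sinh(\theta y)$. Then $f$ is nondecreasing and $f'=\theta\ell S$. We obtain
$$\frac{I_1}{2e^{-\theta^2/2}\phi(\lambda)}=\frac{\ell^3}{640^2}\int_0^3h^2\,\frac{\phi(\lambda)}{\phi(y)}\,f\,du-\frac{2\ell^2}{640}\,J,\qquad J=\frac1\ell\int_0^3hf'\,du-\ell\int_0^3u\,hf\,du.\tag{10}$$

For $u\in[1,2]$ we have $y\ge5\ell$, so $\sinh(\theta\ell)\le S(u)/5$ by convexity. Hence
$$S(u-1)S(u+1)=S(u)^2-\sinh^2(\theta\ell)\ge\tfrac{24}{25}S(u)^2.$$
The arithmetic–geometric mean inequality now gives $25S(u-1)+6S(u+1)\ge24S(u)$. The function $h-1$ takes the values $25,-24,6$, so $\int_0^3(h-1)f'\ge0$. That is,
$$\int_0^3hf'\,du\ge f(3)-f(0).$$

Next, $\int_0^3uh\,du=-4$ and $\int_0^3uh_+\,du=30.5$. Therefore
$$\int_0^3uhf\,du\le-4f(0)+30.5\,(f(3)-f(0)).$$
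Since $1/\ell\ge36\ell$, the last two displays give $J\ge4\ell f(3)$.

Finally $\int_0^3h^2=1254$, so the right side of (10) is at most
$$\Big(\frac{2508}{640}-8\Big)\frac{\ell^3f(3)}{640}\le-\frac{\ell^3f(3)}{160}.$$
We have $\psi=2e^{-\theta^2/2}\phi(\lambda_1)f(3)$ and $\phi(\lambda)\ge\phi(\lambda_1)$. Thus $I_1\le-\ell^3\psi/160$. Adding (9) proves (3).

**Item 3.** For $\lambda\ge1$,
$$\lambda(L-\lambda)=\tfrac12+\log138240+4\log\lambda\le13+4\log\lambda.$$
For the lower bound, compare the risks at $\theta=0$. As in Appx. B, $L'\ge\lambda$. By (7),
$$2\lambda\phi(L')\le\mathbb E[z^2;|z|\ge L']\le4\phi(\lambda)/\lambda^3.$$
Taking logarithms finishes the proof. □

## D Proof of Section 4.2

Write $q=\alpha(1-\alpha)$. We take $C_0$ large, so that $M$ is large and $q,\kappa,1/n\ge C_0/M$. Lemma A.2 gives $\mathbb P(\|z\|>M)\le e^{-M^2/8}$.

For a bounded vector field $g$, define its *gain* $G_\theta(g)=\mathbb E_\theta\langle g(y),\theta-\delta(y)\rangle$. Then
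$$R(\theta,\delta+sg)=R(\theta,\delta)-2s\,G_\theta(g)+s^2\,\mathbb E_\theta\|g\|^2.\tag{11}$$
We construct one field whose gain is bounded below uniformly in $\theta$. Put $\pi(\theta)=\mathbb P_\theta(y\in K)$. Let $\nu=\delta/\|\delta\|$ outside $K$, and $\nu=0$ on $K$.

**Lemma D.1** (Null signals). *Let $t=M^{-2}$, let $\mathcal S=\{y:1+t/2<\|y\|_K\le1+t,\ \|y\|\le M\}$, and let $g_{\rm null}=-\nu\mathbf 1_{\mathcal S}$. Then*

1. *$G_\theta(g_{\rm null})\ge M^{-8}/2$ if $\|\theta\|\le M^{-4}$;*
2. *$G_\theta(g_{\rm null})\ge-M^2\pi(\theta)-e^{-M}$ for all $\theta$.*

*Proof.* Since $nt\le\alpha/4$, a change of variables gives
$$\gamma((1+t)K)\le(1+t)^n(1-\alpha)\le1-\alpha/2.$$
So the measures of $(1+t/2)K$ and $(1+t)K$ both lie in $[q/2,1-q/2]$. On this interval $(\Phi^{-1})'\le4/q$. By (8), $(1+t)K\supset(1+t/2)K+(tq/2)\mathbb B$. By isoperimetry, the two measures differ by at least $tq^2/8\ge2M^{-4}$. Removing the event $\|z\|>M$ leaves $\gamma(\mathcal S)\ge M^{-4}$.

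On $\mathcal S$, condition (1) gives $\|\delta\|\ge\kappa t/(2M)\ge2M^{-4}$. Therefore
$$G_\theta(g_{\rm null})=\mathbb E_\theta\big[\|\delta\|-\langle\nu,\theta\rangle;\,\mathcal S\big]\ge(2M^{-4}-\|\theta\|)\,\mathbb P_\theta(\mathcal S).$$
The set $\mathcal S$ is symmetric, so $\mathbb P_\theta(\mathcal S)\ge e^{-\|\theta\|^2/2}\gamma(\mathcal S)$. This proves item 1.

For item 2, first let $\|\theta\|\le2M$. We have $\mathcal S\subset(1+t)(K\cap M\mathbb B)$. For $\|x\|\le M$,
$$\|(1+t)x-\theta\|^2\ge\|x-\theta\|^2-2tM\|\theta\|\ge\|x-\theta\|^2-4.$$
Substituting $y=(1+t)x$ gives $\mathbb P_\theta(\mathcal S)\le(1+t)^ne^2\pi(\theta)\le e^3\pi(\theta)$. So the gain is at least $-2e^3M\pi(\theta)\ge-M^2\pi(\theta)$.

If $\|\theta\|>2M$, then $y\in\mathcal S$ forces $\langle y,\theta\rangle\le\|\theta\|^2/2$. So the gain is at least $-\|\theta\|e^{-\|\theta\|^2/8}\ge-e^{-M}$. □

**Lemma D.2** (Weak signals). *Let $g_{\rm weak}=(y/\|y\|)\mathbf 1_K$, with value $0$ at the origin. Then $G_\theta(g_{\rm weak})\ge0$ for all $\theta$. If $\|\theta\|\ge M^{-4}$ and $\pi(\theta)\ge M^{-14}$, then $G_\theta(g_{\rm weak})\ge M^{-54}$.*

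*Proof.* Let $U=\langle y,\theta\rangle$. The densities of $\mathbb P_\theta$ at $y$ and $-y$ have ratio $e^{2U}$. Since $K$ is symmetric and $\delta=0$ on $K$,
$$G_\theta(g_{\rm weak})=\mathbb E_\theta\Big[\frac{U}{\|y\|};K\Big]=\mathbb E_\theta\Big[\frac{U\tanh U}{\|y\|};K\Big]\ge0.$$

For the second claim, let $Y=U/\|\theta\|\sim\mathcal N(\|\theta\|,1)$, and note that $\|y\|\le|Y|+\|z\|$. The event $\{y\in K,\ |Y|\ge M^{-15},\ \|z\|\le M\}$ has probability at least
$$M^{-14}-M^{-15}-e^{-M^2/8}\ge M^{-14}/2.$$
On this event,
$$\frac{U\tanh U}{\|y\|}=\|\theta\|\,\frac{|Y|}{\|y\|}\tanh(\|\theta\||Y|)\ge M^{-4}\cdot\frac{M^{-16}}2\cdot\frac{M^{-19}}2 .$$
So the gain is at least $M^{-53}/8\ge M^{-54}$. □

**Lemma D.3** (Strong signals). *There is a field with $\|g_{\rm strong}\|\le M$ and*
$$G_\theta(g_{\rm strong})\ge M^{-2}-\pi(\theta)\qquad\text{for all }\theta.$$
*In the closed-form case of Thm. 4.3 one can take $g_{\rm strong}=\nu/M$.*

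*Proof.* By Lemma A.1 and (8),
$$H(y)\ge\sup_{\|x\|\le q}\big(\langle x,y\rangle-\tfrac12\|x\|^2\big)\ge q\|y\|-\tfrac12.$$
So $\mathcal Z=\int e^{-H}$ is finite, and $d\mu=\mathcal Z^{-1}e^{-H}dy$ is a log-concave probability measure.

*The first moment of $\mu$.* By convexity $H(y/2)\le H(y)/2$, so $\int e^{H/2}d\mu\le2^n$. Jensen's inequality gives $\int H\,d\mu\le2n\log2$. Hence $\int\|y\|\,d\mu\le2n/q$.

*The mass of $K$.* By Lemma A.1, both $\int_Ke^{-H}$ and $\int_Ke^{-H^*}$ equal $(2\pi)^{n/2}(1-\alpha)$. Lemma A.3 gives $\mathcal Z\le(2\pi)^{n/2}/(1-\alpha)$. Therefore
$$\mu(K)\ge(1-\alpha)^2\ge M^{-2}.$$

*The field.* Consider $C^1$ functions $u$ such that $u$ and $\|\nabla u\|$ are $\mu$-integrable. The function $\mu(K)-\mathbf 1_K$ has mean zero and is bounded by one. So Lemma A.4 gives
$$\Big|\int(\mu(K)-\mathbf 1_K)\,u\,d\mu\Big|\le M\int\|\nabla u\|\,d\mu.$$
The integral on the left is thus a linear functional of $\nabla u\in L^1(\mu;\mathbb R^n)$, of norm at most $M$. By the Hahn–Banach theorem there is a measurable field with $\|g_{\rm strong}\|\le M$ such that, for all these $u$,
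$$\int\langle g_{\rm strong},\nabla u\rangle\,d\mu=\int(\mu(K)-\mathbf 1_K)\,u\,d\mu.$$
Take $u=d\mathbb P_\theta/d\mu$. Then $\nabla u=u\,(\theta-y+\nabla H)=u\,(\theta-\delta)$, which is $\mu$-integrable. The identity becomes
$$G_\theta(g_{\rm strong})=\mu(K)-\pi(\theta)\ge M^{-2}-\pi(\theta).$$

*The closed-form case.* Let $D(x)=\inf_{\|e\|=1}\big(h_K(e)-\langle e,x\rangle\big)$. This function is 1-Lipschitz, and $D\le r\le M$ by (8).

By a union bound, $\|X^\top z\|_\infty\le\sqrt{2\log2p}$ with probability at least $1/2$. On that event $z+2\mathbb B\subset K$, so $D(z)\ge2$. Since $\mathrm{Var}\,D(z)\le1$, Cantelli's inequality gives $\mathbb ED(z)\ge1$.

By Lemma A.1, $\langle\delta(y),y-\delta(y)-x\rangle\ge0$ for all $x\in K$. So for $y\notin K$,
$$\langle\nu,\theta-\delta\rangle=\langle\nu,y-\delta\rangle-\langle\nu,z\rangle\ge h_K(\nu)-\langle\nu,z\rangle\ge D(z).$$
Hence $G_\theta(\nu)\ge\mathbb E[D(z);y\notin K]\ge1-M\pi(\theta)$. Dividing by $M$ finishes the proof. □

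*Proof of Thm. 4.3.* Let
$$g=g_{\rm null}+M^{57}g_{\rm weak}+M^{-9}g_{\rm strong},$$
so that $\|g\|\le2M^{57}$. The three lemmas cover every $\theta$:

- If $\|\theta\|\le M^{-4}$, then $G_\theta(g)\ge M^{-8}/2-M^{-9}$.
- If $\pi(\theta)\le M^{-14}$, then $G_\theta(g)\ge M^{-11}-M^{-12}-M^{-23}-e^{-M}$.
- Otherwise, $G_\theta(g)\ge M^3-M^2-2$.

In each case $G_\theta(g)\ge M^{-12}$. Put $\tilde\delta=\delta+M^{-127}g$. By (11), the risk falls by at least $2M^{-139}-4M^{-140}\ge M^{-139}$. Also $\|\tilde\delta-\delta\|\le2M^{-70}\le1/n$. □

## E Proof of Section 4.3

*Proof of Thm. 4.5.* Write $\mathcal L=\|\tilde\delta(y)-\theta\|^2$, $\mathcal L_T=\|T(y_0)-\theta\|^2$ and $R=R(\theta,\delta)$. The true advantage of $T$ is
$$\Delta=\mathcal L-\mathcal L_T=\|v\|^2+2\langle v,T(y_0)-\theta\rangle.$$

**Step 1: the size of $V$.** Let $0\le a'<a\le\epsilon$. Apply Lemma A.1, and then Stein's identity in the independent increment $b(a^2)-b(a'^2)$. This gives
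$$\mathbb E\big\|\delta(y+b(a^2))-\delta(y+b(a'^2))\big\|^2\le(a^2-a'^2)\,\mathrm{df}_a.\tag{12}$$
So $\mathbb E(s_k\|v_k\|)^2\le6\,\mathrm{df}$ for $1\le k\le N$. Also
$$(\mathbb E\|v_{N+1}\|^2)^{1/2}\le1/n+a_N\sqrt n\le2/\sqrt n.$$
Using $\mathrm{df}\le n$ and $N+1\le n$, we get
$$\mathbb EV^2\le8(N+1)^2(\mathrm{df}+\epsilon^{-2})\le16n^3/\epsilon^2.\tag{13}$$

**Step 2: the accuracy of $\hat\Delta$.** For $j\le k\le N$, the cross-covariance of $w_k$ and $y_j$ is $(1-a_k^2/a_k^2)I=0$. These vectors are jointly Gaussian, so $w_k$ is independent of $(y_0,\dots,y_k)$ and hence of $v_k$. Its mean is $\theta$ and its covariance is $(1+a_k^{-2})I\preceq s_k^2I$.

For $k\le N$ let $Z_k=|\langle v_k,w_k-\theta\rangle|/(s_k\|v_k\|)$, with $0/0=0$. Let $Z_{N+1}=\|z\|/\sqrt n$. For every $k$,
$$|\langle v_k,w_k-\theta\rangle|\le s_k\|v_k\|Z_k,\qquad \mathbb E(Z_k-c)_+^2\le e^{-c^2/2}.$$
For $k\le N$ the second bound follows from (7). For $k=N+1$ it follows from (7) and the convexity of $x\mapsto(\sqrt x-c)_+^2$.

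Put $Z=\max_kZ_k$ and $\bar Z=(Z-c)_+$. Since $s_0\le s_k$ for all $k$, we have $s_0\|v_0\|\le s_0\|v\|+V$. Therefore
$$|\hat\Delta-\Delta|\le2Zs_0\|v\|+4ZV\le\epsilon\|v\|^2+\frac{2Z^2}{\epsilon^3}+4ZV\le\Xi+F,\tag{14}$$
where $F=4\bar Z^2/\epsilon^3+4\bar ZV$. We have $\mathbb E\bar Z^2\le2ne^{-c^2/2}$. By Cauchy–Schwarz, (13) and the choice of $c$,
$$\mathbb EF\le31n^2\epsilon^{-3}e^{-c^2/4}\le\Gamma/2.$$

**Step 3: domination.** If the switch selects $T$, then $\Delta\ge-F$ by (14). So in either case the loss of $\delta^T$ is at most $\mathcal L+F$. Taking expectations and using (4) proves item 1.

**Step 4: the oracle inequality.** Suppose the switch does not select $T$. Then $\Delta\le2\Xi+F$. Since $\|v\|^2\le2\mathcal L+2\mathcal L_T$,
$$(1-4\epsilon)\mathcal L\le(1+4\epsilon)\mathcal L_T+8c^2/\epsilon^3+8cV+F.$$

Let $Y=\|\delta(y)-\theta\|$. It is 1-Lipschitz in $z$ and $\mathbb EY^2=R$, so
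$$\mathbb E(\sqrt R-Y)^2=2\sqrt R\,(\sqrt R-\mathbb EY)\le2\,\mathrm{Var}\,Y\le2.$$
Put $E=1+|\sqrt R-Y|$. Then $\mathbb EE^2\le6$, and $\sqrt R\le\sqrt{\mathcal L}+E$ by (4). Hence
$$8cV\le\epsilon(1+R)+\frac{16c^2V^2}{\epsilon(1+R)}\le2\epsilon\mathcal L+1+2E^2+\frac{16c^2V^2}{\epsilon(1+R)}.$$

For $\epsilon\le1/12$ we have $(1+4\epsilon)/(1-6\epsilon)\le1+20\epsilon$. So, whichever estimator is selected,
$$\|\delta^T-\theta\|^2\le(1+20\epsilon)\mathcal L_T+2\Big[\frac{8c^2}{\epsilon^3}+\frac{16c^2V^2}{\epsilon(1+R)}+1+2E^2+F\Big].$$
Taking expectations and using (13) proves item 2.

**Step 5: the Lasso.** It suffices to show that $\mathrm{df}_a\le(1+R)/\epsilon^2$ for all $a\le\epsilon$. This is clear if $\mathrm{df}_a<2$, so assume $\mathrm{df}_a\ge2$. Let $\Lambda=\log(4p+4)$.

Consider the subspaces $\mathcal V$ spanned by subsets of the $p+1$ vectors consisting of $\theta$ and the columns of $X$. At most $(p+1)^j$ of them have dimension $j$. For each of those, the orthogonal projection $\Pi_{\mathcal V}$ satisfies $\mathbb Ee^{\|\Pi_{\mathcal V}z\|^2/4}=2^{j/2}$. By Jensen's inequality,
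$$\mathbb E\max_{\mathcal V}\big(\tfrac14\|\Pi_{\mathcal V}z\|^2-\Lambda\dim\mathcal V\big)\le\log\sum_{j\ge0}(\sqrt2/4)^j\le\log2.$$

Let $x=\theta+\sqrt{1+a^2}\,z$ and $R_a=\mathbb E\|\delta(x)-\theta\|^2$. By Lemma A.5, $\delta(x)-\theta$ lies in one of these subspaces, of dimension at most $\mathrm{div}\,\delta(x)+1$. Stein's identity and Cauchy–Schwarz give
$$\mathrm{df}_a^2\le\big(\mathbb E\langle\delta(x)-\theta,z\rangle\big)^2\le4\Lambda(\mathrm{df}_a+2)R_a.$$
Thus $\mathrm{df}_a\le8\Lambda R_a$. By (12), $R_a\le2R+2\epsilon^2\mathrm{df}_a$. Since $32\Lambda\epsilon^2\le1$, we conclude that $\mathrm{df}_a\le32\Lambda R\le R/\epsilon^2$. □

*Proof of Prop. 4.6.* By Lemma A.1, $\|\delta(z)\|\le\mathrm{dist}(z,K)$. For $\alpha\le1/2$, isoperimetry gives $\mathbb P(\mathrm{dist}(z,K)>u)\le\alpha e^{-u^2/2}$. Integrating yields $R(0,\delta)\le2\alpha$.

Let $\delta'$ dominate $\delta$. We change measure as in Brown & Low (1996):
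$$\mathbb E_{\theta_1}\|\delta'\|\le\big(R(0,\delta')\,e^{\|\theta_1\|^2}\big)^{1/2}\le\sqrt2 .$$
Hence $R(\theta_1,\delta')^{1/2}\ge\|\theta_1\|-\sqrt2$. □

## F Proof of Section 5

*Proof of Cor. 5.1.* Rescale the first $n$ coefficients to unit noise, and let $\lambda=\sqrt{2\log n}$. Put $\tilde\delta=\eta+n^{-2}(\eta^*-\eta)$. Since $\|\eta^*-\eta\|\le\lambda\sqrt n\le n$, the first part of (4) holds. The risk is convex in the estimator, so (3) gives the second part with
$$\Gamma=2n^{-1}\lambda^2\Phi(-L)\ge n^{-C}.$$

Let $T$ be the general empirical Bayes estimator of Zhang (2005), designed for noise variance $(1+\epsilon^2)/n$ on the original scale, with $\epsilon=\epsilon_n\to0$. It acts level by level, so it restricts to the first $n$ coefficients. We use $\delta^T$ on those coefficients and zero on the rest. Domination follows from Thm. 4.5.

Zhang's Theorem 3.4 states that the maximal risk of his estimator over $B^s_{r,r'}(Q)$ is $(1+o(1))$ times the minimax risk whenever $s>0$ and $r>1/(s+1/2)$. By his Eq. (3.10), this minimax risk has order $n^{-2s/(2s+1)}$. Three further errors arise:

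- Multiplying the noise variance by $1+\epsilon^2$ multiplies the minimax risk by at most $1+\epsilon^2$, by rescaling the ball.
- The additive term in (6) is $O(n^{-1}\log^5n)$ on the original scale.
- The discarded coefficients contribute $O(n^{-2s'})$, where $s'=s-(1/r-1/2)_+$. Since $s>1/r$, we have $s'>s/(2s+1)$.

Each error is of smaller order than the minimax risk. □

*Proof of Cor. 5.2.* Leung & Barron (2006) show that, at noise variance $\sigma^2$, the exponentially weighted mixture of orthogonal projections $\Pi_j$ with prior weights $\pi_j$ has risk at most
$$\min_j\big\{\|\Pi_j\theta-\theta\|^2+\sigma^2\,\mathrm{rank}\,\Pi_j+4\sigma^2\log(1/\pi_j)\big\}.$$
Use the projections onto the spans of all sets $S$ of columns, with weights proportional to $p^{-|S|}$. The normalizing constant is at most $e$. The resulting estimator $T$ satisfies
$$R_\epsilon(\theta,T)\le\min_\beta\big\{\|X\beta-\theta\|^2+C\|\beta\|_0\log2p\big\}+C.$$
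Apply Thm. 4.5 with $\epsilon=\epsilon_p$, and bound $\log(1/\Gamma)$ by Remark 4.4. □
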